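# Tight Speed–Bias Trade-offs for Relaxed Speculative Decoding of Image Models with Power-Law Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed speculative decoding accelerates autoregressive image generation by tolerating some bias. We determine how much acceleration a given bias can buy for raster-order models on a $W\times W$ grid in which a token at distance $r$ changes the next-token distribution by $O(r^{-\alpha})$ in total variation, with $\alpha>2$. For large $W$ and small per-token bias $\varepsilon\ge 0$, the optimal worst-case number of sequential target calls has order

$$\min\{W,\varepsilon^{-1/\min(1,\alpha-2)}\}\cdot\min\{W,\varepsilon^{-2/\alpha}\}^{\max(0,\,2-\alpha/2)},$$

up to one logarithmic factor when $\alpha\in\{3,4\}$. At any fixed positive bias, the number of calls is therefore bounded independently of the resolution. A self-speculative decoder attains the bound with one causal forward pass per call. The matching lower bound uses a polynomial-size vocabulary. It covers every decoder that evaluates polynomially many prefixes, even with a free draft model of any fixed accuracy. On the same targets, accept/reject decoding from that draft model needs $\Omega(W^2)$ calls under every acceptance schedule.

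## 1 Introduction

Autoregressive (AR) image models write a $W\times W$ grid of tokens in raster order. Ordinary sampling takes $N=W^2$ sequential forward passes, so doubling the side length quadruples the number of passes.

### Relaxed Speculative Decoding

Speculative decoding (SD) lets the target model verify several drafted tokens in one pass (Leviathan et al. 2023; Chen et al. 2023). Relaxed SD weakens the verification test and accepts a biased output in return (Jang et al. 2025; Park et al. 2025). Li et al. (2026) bound this bias by a sum of per-token total variation (TV) distances. They derive a resampling rule that minimizes their bound. From a perturbation analysis of two draft tokens, they obtain the annealed acceptance schedule of Cool-SD.

Their analysis concerns one round of one family of algorithms. It leaves open the question behind the method: **given a bias budget, how few target calls can generate a whole image?**

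The answer must depend on the target's structure, since arbitrary fixed-order AR models admit essentially no parallel speedup (Anari et al. 2024). For images, the natural structure is that influence weakens with spatial distance.

### Main Idea and Contributions

We let influence decay as $r^{-\alpha}$, with $\alpha>2$, and place no restriction on adjacent tokens. Our decoder treats the current image as its own draft and verifies all rows together. It corrects at most one token per row segment in each pass, which limits how often a correction disturbs other rows. It relaxes verification by giving each token a deadline, after which the token is accepted unconditionally.

- **An algorithm (Theorem 1).** We bound the number of calls at every resolution and bias, including zero bias. At fixed positive bias the bound does not grow with $W$.
- **A matching lower bound (Theorem 2).** For large $W$, small $\varepsilon$ and a polynomial-size vocabulary, no decoder with polynomially many prefix evaluations does better in the worst case. The bounds agree up to constants, except for one logarithm at $\alpha=3,4$.
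- **Separations (Proposition 1).** On the hard targets, accept/reject decoding from the draft model needs $\Omega(N)$ calls. For $\alpha\ge3$, parallel schedules that never revise a token are also polynomially suboptimal.

| Decay exponent | Exact sampling | Bias $\varepsilon$, high resolution |
|---|---|---|
| $\alpha>4$ | $W$ | $\varepsilon^{-1}$ |
| $3<\alpha<4$ | $W^{3-\alpha/2}$ | $\varepsilon^{-4/\alpha}$ |
| $2<\alpha<3$ | $W^{3-\alpha/2}$ | $\varepsilon^{-(1/(\alpha-2)+4/\alpha-1)}$ |

*Table 1: Order of the optimal worst-case number of calls. High resolution means $W\ge\varepsilon^{-1/\min(1,\alpha-2)}$.*

## 2 Related Work

### Parallel AR Image Generation

ZipAR (He et al. 2024) uses spatial locality to decode along a fixed diagonal wavefront. Wiggers and Hoogeboom (2020) and Song et al. (2021) fix the sampling noise and compute an AR sample by fixed-point iteration. Speculative Jacobi Decoding (Teng et al. 2025) verifies such iterates by speculative sampling.

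The closest algorithm to ours is Parallel Jacobi Decoding (Liao et al. 2026), which iterates on several rows with staggered starts. We borrow the wavefront, the shared noise and the parallel rows from this literature. To our knowledge, it contains no matching bounds in terms of resolution and bias.

### Theory of SD and Parallel Sampling

Yin et al. (2024) find the single-token trade-off between rejection and bias. Sun et al. (2025) prove that block verification is optimal among lossless verifiers for the standard single-draft loop. RRSD (Ha et al. 2026) departs from that loop by continuing after a rejection, and is evaluated empirically.

Liu and Yin (2022) parallelize single-site Markov chains using shared noise and a bound on influences. Anari et al. (2025) sample exactly in $\widetilde O(\sqrt N)$ rounds, but need conditionals in arbitrary order, which a raster model does not provide.

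Our proofs adapt three older ideas: first-moment counting of increasing chains (Hammersley 1972), the expansion argument for depth-robust graphs (Erdős et al. 1975), and hash labeling to force sequential work (Mahmoody et al. 2013). We prove the versions that we need.

## 3 Method

### 3.1 Setting

A position $u\in[W]^2$ has row $i(u)$ and column $c(u)$. We write $v<u$ for raster order and $|u-v|$ for the $\ell_\infty$ distance. The prompt is fixed. The target specifies a distribution $P_u(\cdot\mid x_{<u})$ on a finite vocabulary for every prefix. One causal forward pass on a full grid $x$ returns all $N$ of these distributions.

**Assumption 1 (Power-law influence).** There are $\alpha>2$ and $\Lambda\ge1$ such that, whenever two prefixes differ only at $v<u$,

$$\mathrm{TV}\big(P_u(\cdot\mid x_{<u}),P_u(\cdot\mid x'_{<u})\big)\le\Lambda|u-v|^{-\alpha}.$$

This is not a contraction condition. A token may be a deterministic function of its neighbors, so a single change can propagate across the image.

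For a decoder with output law $\hat P$, define

$$\mathrm{Bias}(\hat P)=\frac1N\sum_u\mathbb E_{X\sim\hat P}\,\mathrm{TV}\big(\hat P_u(\cdot\mid X_{<u}),P_u(\cdot\mid X_{<u})\big).$$

Zero bias means $\hat P=P$. The bound of Li et al. (2026, Theorem 2) sums the same distances within a round, conditioned also on the position in that round. By convexity, its expected total over all rounds is at least $N\cdot\mathrm{Bias}(\hat P)$.

With $0^{-a}=\infty$ for $a>0$, set

$$R_\alpha(W,\varepsilon)=\min\{W,\varepsilon^{-1/\min(1,\alpha-2)}\}\cdot\min\{W,\varepsilon^{-2/\alpha}\}^{\max(0,\,2-\alpha/2)}.$$

### 3.2 Banded Relaxation of SD

The decoder has three integer parameters: a slope $K\ge3$, a lifetime $D$ and a band height $\ell$. Draw $\xi$ uniformly from $\{0,\dots,K\ell-1\}$, and put

$$\psi(u)=c(u)+K\,i(u)+\xi,\qquad \phi(u)=\psi(u)\bmod K\ell .$$

Positions with the same value of $\lfloor\psi/(K\ell)\rfloor$ form a *band*. The intersection of a band and a row is a *segment*. Position $u$ is *open* in rounds $2\phi(u),\dots,2\phi(u)+D$, and the last of these rounds is its *deadline*.

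Draw independent unit exponentials $E_{u,z}$ once, for all positions $u$ and symbols $z$. For a distribution $p$, let $\mathsf S_u(p)=\arg\min_z E_{u,z}/p(z)$, which has law $p$.

> **Algorithm 1: Band-SD**
>
> 1. Initialize the grid $x$ with any fixed symbols.
> 2. For each round $t=0,1,\dots$, up to the last deadline:
>    - *Verification.* Run one target pass on $x$, and set $y_u=\mathsf S_u(P_u(\cdot\mid x_{<u}))$ for every open $u$.
>    - *Correction.* In each segment, find the leftmost open $u$ with $x_u\ne y_u$, if there is one. Replace $x_u$ by $y_u$.
> 3. Return $x$.

Two variants handle smaller grids. The *one-band variant* uses a single band, with $\xi=0$ and $\phi=\psi$. The *exact variant* uses a single band, keeps every position open, and stops after the first round with no replacement.

**Theorem 1.** *Let $P$ satisfy Assumption 1, and let $0\le\varepsilon\le1/2$. For a choice of variant and parameters depending only on $W,\varepsilon,\alpha,\Lambda$, Band-SD has bias at most $\varepsilon$ and uses*

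$$O_{\alpha,\Lambda}\big(R_\alpha(W,\varepsilon)\big)$$

*forward passes in expectation. For $\alpha\in\{3,4\}$, the bound has an additional factor $\log(2+\min\{W,1/\varepsilon\})$.*

Appendix B gives the proof. The next two paragraphs explain the parameters informally.

**Design of $K$ and $D$.** The difficult dependencies run from the upper right to the lower left, against the wavefront. A replacement disturbs some token about $d$ columns to its left and within $d/K$ rows with probability at most about $d^{2-\alpha}/K$. A region of $d$ rounds and $d/K$ rows contains at most $d^2/K$ replacements. Disturbances of range $d$ are therefore rare when $K^2\gg d^{4-\alpha}$, which explains the transition at $\alpha=4$. For $\alpha<4$ we repair all ranges up to $D$, which takes $K\asymp D^{2-\alpha/2}$. Ignoring longer ranges costs bias $D^{2-\alpha}/K\asymp D^{-\alpha/2}$.

**Design of $\ell$.** All bands run concurrently, so the decoder takes $O(K\ell)$ rounds. A token $j$ rows into its band may miss context from the band above, at a cost of $O(j^{2-\alpha})$. The bias allowance is thus annealed, as in Cool-SD: it is largest where a band starts and decreases from there. The sum $\sum_{j\le\ell}j^{2-\alpha}$ explains the transition at $\alpha=3$.

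### 3.3 A Matching Lower Bound

We now allow much stronger decoders. A target call may evaluate any batch of prefixes. Queries to a draft model $Q$ are adaptive and do not count as calls. Computation is unrestricted.

**Theorem 2.** *Fix $\alpha>2$ and $\delta\in(0,1]$. There are $c,\varepsilon_0,W_0>0$ with the following property. For every $W\ge W_0$ and $B\ge N$, there is a finite family of pairs $(P,Q)$, over a vocabulary of size $O(N^3B^2)$, such that:*

1. *every $P$ satisfies Assumption 1 with $\Lambda=1$;*
2. *$\mathrm{TV}(P_u(\cdot\mid x),Q_u(\cdot\mid x))\le\delta$ at every prefix;*
3. *if $0\le\varepsilon\le\varepsilon_0$ and a decoder evaluates at most $B$ prefixes in total and has bias at most $\varepsilon$ on every pair, then on some pair it makes at least $cR_\alpha(W,\varepsilon)$ target calls in expectation.*

Appendix C gives the proof. For large $W$, the budget $B=N^3$ includes Band-SD, so the two theorems together establish Table 1.

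## 4 Ablation Study

We next consider three restrictions on the decoder and prove a lower bound for each.

**Proposition 1.** *For $W\ge W_0$ and sufficiently small $\varepsilon>0$, the following worst-case bounds on expected calls hold on the family of Theorem 2.*

**(a) Accept/reject decoding.** *Suppose each round appends accepted tokens from the support of $Q$, followed by at most one other token. Then bias $\varepsilon$ requires $(\delta-\varepsilon)N$ calls.*

**(b) No revision.** *Suppose each position is assigned a round in advance and is sampled once from the target, with a placeholder at positions not yet sampled. If $W\ge1/\varepsilon$, then bias $\varepsilon$ requires $\Omega(\varepsilon^{-\alpha/(\alpha-1)})$ calls.*

**(c) Whole-image fidelity.** *A decoder with at most $B$ prefix evaluations and $\mathrm{TV}(\hat P,P)\le1/2$ requires $\Omega(R_\alpha(W,0))$ calls.*

Appendix D gives the proof. Part (a) covers Cool-SD with any draft length, tree, acceptance schedule and resampling rule. Part (b) is polynomially larger than the bound of Theorem 1 for every $\alpha\ge3$, because $\alpha/(\alpha-1)>\max\{1,4/\alpha\}$. Part (c) shows that a constant TV budget for the whole image saves at most a constant factor over exact sampling, or a logarithm at $\alpha=4$.

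## 5 Conclusion

For raster-order models with power-law influence, we have determined the worst-case trade-off between target calls and per-token bias, up to a logarithm at two values of $\alpha$. In this class, relaxation can remove the dependence on resolution entirely.

The results count sequential passes. Each pass processes the whole grid, so they do not imply a saving in arithmetic. Per-token bias does not by itself control perceptual scores such as FID. We have not measured Assumption 1 on trained models, and we report no experiments.

## Appendix A: Notations

We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. A *dyadic* number belongs to $\{1,2,4,\dots\}$. The constants in $\lesssim,\gtrsim,\asymp$ depend only on $\alpha,\Lambda$ in Appendix B, and only on $\alpha,\delta$ in Appendices C and D.

## Appendix B: Proof of Theorem 1

There are five steps:

- Trace each replacement back through a chain of earlier replacements.
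- Show that chains rarely move far against the wavefront.
- Show that replacements near a deadline are rare.
- Bound the bias.
- Choose the parameters and count the calls.

We condition on $\xi$ until Step 5. Put

$$S(D)=\sum_{r\le D,\ r\text{ dyadic}}r^{2-\alpha/2},\qquad \sigma=S(D)/K.$$

When there are several bands, we require

$$\ell\ge DK^{1/(\alpha-2)}.\tag{1}$$

In the exact variant, $K$ and $D=2W$ are parameters of the analysis only.

We use two facts. The first is *causality*: the entire history of the positions before $u$ is determined by the noise at those positions. This holds because the decision to replace a token involves only that token and earlier ones.

The second is the coupling bound (see Daliri et al. 2024)

$$\Pr[\mathsf S_u(p)\ne\mathsf S_u(p')]\le2\,\mathrm{TV}(p,p').\tag{2}$$

Indeed, both samples equal a symbol $z$ in the common support with probability

$$\Big(\sum_{z'}\max\Big\{\frac{p(z')}{p(z)},\frac{p'(z')}{p'(z)}\Big\}\Big)^{-1}\ge\frac{\min\{p(z),p'(z)\}}{1+\mathrm{TV}(p,p')}.$$

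Summing over $z$ gives (2).

### Step 1: Trace replacements backward

Write $(u,t)$ for a replacement at $u$ in round $t$. We assign it a *loss* $\omega$ and at most one predecessor, using the first case that applies.

1. If $u$ was not open in round $t-1$, or $t=0$, there is no predecessor and $\omega=0$.
2. If a position $v$ to the left of $u$ in its segment was replaced in round $t-1$, the predecessor is $(v,t-1)$ and $\omega=0$.
3. Otherwise, $x_u$ agreed with $y_u$ at the end of round $t-1$. So $y_u$ differs between rounds $t-1$ and $t$. Apply the replacements of round $t-1$ one at a time in raster order, and let $v<u$ be the first that changes the sample at $u$.
   - If $v$ is in another band, there is no predecessor and $\omega=\infty$.
   - If $v$ is in the same band, it lies $j\ge1$ rows above $u$. The predecessor is $(v,t-1)$, and $\omega=[2(c(v)-c(u))-Kj]_+$.

Following predecessors gives a *chain* within one band, with one element in each of a run of consecutive rounds. An element with positive loss is the chain's first element in its row. Elements with positive loss therefore have strictly increasing rows and rounds.

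When there are deadlines, the *slack* of $(u,t)$ is $2\phi(u)+D-t\in[0,D]$. A step from $(v,t-1)$ to $(u,t)$ that descends $j\ge0$ rows changes the slack by

$$2\big(c(u)-c(v)+Kj\big)-1\ \ge\ \tfrac12(1+Kj)-\omega,\tag{3}$$

where $\omega$ is the loss of $(u,t)$. Here we used $K\ge3$.

### Step 2: Bound the losses along a chain

Fix a band. A *pattern* is a finite set of triples $(i,t,z)$ with distinct rows $i$ and with $1\le z\le D$. It *occurs* if, for each triple, the segment in row $i$ has a replacement in round $t$ with loss at least $z$. Its *weight* is the product over its triples of

$$p(z)=C_0z^{2-\alpha}/K.$$

**Lemma 1.** *For a suitable $C_0=C_0(\alpha,\Lambda)$, every pattern occurs with probability at most its weight.*

*Proof.* Consider one triple. In case 3, the two prefixes compared at $u$ differ only at $v$, and they are determined by the noise before $u$. By (2), the sample changes with conditional probability at most $2\Lambda|u-v|^{-\alpha}$. We sum this over open $u$ in the segment and over the $v$ replaced in round $t-1$ that would give loss at least $z$.

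In the same band, there is at most one such $v$ in each row. If it is $j$ rows above, then $u$ must be at least $(z+Kj)/2$ columns to its left. These pairs contribute

$$\lesssim\sum_{j\ge1}(z+Kj)^{1-\alpha}\lesssim z^{2-\alpha}/K.$$

Now let the band indices of $u$ and $v$ differ by $n\ne0$. The two positions are open in consecutive rounds, so $|\phi(u)-\phi(v)|\le(D+1)/2\le K\ell/2$. Hence $|\psi(u)-\psi(v)|\ge|n|K\ell/2$, and so $|u-v|\ge|n|\ell/4$.

There is at most one such $v$ per segment, and there are at most $2\ell$ choices of $u$. These pairs contribute

$$\lesssim\ell\sum_{n\ne0}\sum_{j\ge0}\max\{j,|n|\ell/4\}^{-\alpha}\lesssim\ell^{2-\alpha}\le z^{2-\alpha}/K,$$

where the last inequality uses (1).

Both sums are bounded for every possible history. The triple's event therefore has probability at most $p(z)$ given the noise in rows above $i$. That event is determined by the noise in rows up to $i$. Conditioning row by row proves the lemma. ∎

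**Lemma 2.** *Fix a set of $h$ rows and $n$ rounds. Let $z\ge1$ and $\bar z=\min\{z,D\}$, and suppose that*

$$\theta:=16e^2C_0\sigma^2Khn/z^2\le\tfrac12.$$

*There is a fixed family of patterns, of total weight $O(\theta^{\lceil z/(16\bar z)\rceil})$, with the following property. Whenever part of a chain lies in these rows and rounds and has $\sum\min\{\omega,\bar z\}\ge z$, its elements realize a pattern in the family.*

*Proof.* For dyadic $r\le\bar z$, put

$$\beta_r=\frac{r^{2-\alpha/2}}{2S(D)}+\frac18\sqrt{r/\bar z},\qquad k_r=\Big\lceil\frac{z\beta_r}{2r}\Big\rceil.$$

Then $\sum_r\beta_r\le1$. Positive losses are at least $1$, so for some $r$ at least $k_r$ elements have $\min\{\omega,\bar z\}\in[r,2r)$. Otherwise the truncated losses would sum to less than $z$.

For each $r$, include all patterns of $k_r$ triples with threshold $r$ and with increasing rows and rounds. Since $k_r\ge zr^{1-\alpha/2}/(4S(D))$, their total weight is at most

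$$\binom h{k_r}\binom n{k_r}p(r)^{k_r}\le\Big(\frac{e^2hn\,p(r)}{k_r^2}\Big)^{k_r}\le\theta^{k_r}.$$

Let $k_0=\lceil z/(16\bar z)\rceil$. The second term of $\beta_r$ gives $k_r\ge\frac{z}{16\bar z}\sqrt{\bar z/r}$. Therefore

$$k_r-k_0\ge\max\big\{0,\ (\sqrt{\bar z/r}-1)/16-1\big\}.$$

As $\theta\le1/2$, it follows that $\sum_r\theta^{k_r}=O(\theta^{k_0})$. ∎

### Step 3: Bound replacements near a deadline

Set $\gamma=\alpha/2$ if $\alpha<4$, and $\gamma=3/2$ otherwise. In both cases $\gamma<2$.

**Lemma 3.** *There is $\sigma_0=\sigma_0(\alpha,\Lambda)>0$ such that, if $\sigma\le\sigma_0$ and $d\ge K$, then any given position has a replacement of slack at most $d$ with probability at most $(6d/D)^\gamma$.*

*Proof.* We may assume $6d\le D$. Let the position have row $i_*$ and deadline $t_*$, and consider the chain ending in such a replacement. For an element in row $i$ and round $t$, put

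$$\rho=(t_*-t)+K(i_*-i).$$

The final element has $\rho$ equal to its slack, so both are at most $d$. Summing (3) shows that the elements after one with slack $s$ and distance $\rho$ have total loss at least $s+\rho/2-3d/2$.

We claim that, for every $r\in[6d,D]$,

$$\text{the elements with }\rho\le r\text{ have total loss at least }r/4.\tag{4}$$

If some element has $\rho>r$, apply the preceding bound to the last such element. Otherwise the first element of the chain has $\rho\le r$. It has either infinite loss or slack $D$, and (4) follows in both cases.

Let $r_a=6d\,2^a$ for $0\le a\le I$, where $r_I\le D<2r_I$. Let $L_a$ be the total loss of the elements with $r_{a-1}<\rho\le r_a$, taking $r_{-1}=-1$. By (4) and $\sum_{k\ge1} k^{-2}<2$, for every $b\le I$ there is $a\le b$ with

$$L_a\ge z_{a,b}:=\frac{r_b}{8(b-a+1)^2}.\tag{5}$$

Here $1\le r_a/18\le z_{a,b}\le D$.

The elements counted by $L_a$ lie in a fixed set of at most $2r_a/K$ rows and $2r_a$ rounds. Write $k=b-a+1$. For small $\sigma_0$, Lemma 2 applies, and (5) forces a pattern from a family of weight $O(\sigma^2k^44^{-k})$.

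For each $a$ satisfying (5) for some $b$, keep the largest such $b$. The resulting intervals $[a,b]$ cover $\{0,\dots,I\}$, so their lengths $k$ sum to at least $I+1$. Their patterns come from disjoint parts of one chain. They therefore have distinct rows, and their union is a pattern.

Fix $\gamma'\in(\gamma,2)$. Lemma 1 and a union bound show that the probability is at most

$$2^{-\gamma'(I+1)}\Big(1+O(\sigma^2)\sum_{k\ge1}k^44^{-k}2^{\gamma'k}\Big)^{I+1}.$$

The series converges. For small $\sigma_0$, the expression is at most $2^{-\gamma(I+1)}\le(6d/D)^\gamma$. ∎

We decrease $\sigma_0$ if necessary so that $16e^2C_0\sigma_0^2\le1/2$, and take $K=\max\{3,\lceil S(D)/\sigma_0\rceil\}$. Then

$$K\asymp D^{2-\alpha/2}\ \ (\alpha<4),\qquad K\asymp\log(2D)\ \ (\alpha=4),\qquad K\asymp1\ \ (\alpha>4).\tag{6}$$

### Step 4: Bound the bias

At its deadline, $u$ is the leftmost open position of its segment. Its final value is therefore the sample $y_u$ of that round. Given the noise before $u$, this value has the target's law at the prefix then on the grid. The same noise determines the final prefix.

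By convexity and Assumption 1, the bias at $u$ is at most

$$\sum_{v<u}\Lambda|u-v|^{-\alpha}\Pr[v\text{ is replaced at or after the deadline of }u].$$

Only positions with $\phi(v)\ge\phi(u)$ contribute.

Positions in earlier bands have $|u-v|\ge\phi(u)/(K+1)$. Together they contribute $O((1+\phi(u)/K)^{2-\alpha})$.

Every other contributing position has $s:=\psi(v)-\psi(u)\ge0$. It lies $j\ge1$ rows above $u$ and $s+Kj$ columns to its right. Its replacement must have slack at most $2s$.

For $d\in\{K,2K,4K,\dots\}$, the positions with $s+K\in[d,2d)$ have total influence

$$\lesssim\sum_{j\ge1}(d-K+Kj)^{1-\alpha}\lesssim d^{2-\alpha}/K.$$

By Lemma 3, all these positions together contribute

$$\lesssim\sum_d\frac{d^{2-\alpha}}K\min\{1,(d/D)^\gamma\}\lesssim D^{-\gamma}.$$

For $\alpha<4$, the last step uses $\gamma>\alpha-2$ and $D^{2-\alpha}/K\asymp D^{-\alpha/2}$. For $\alpha\ge4$, it uses $\gamma<\alpha-2$.

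Thus, given $\xi$, the bias at $u$ is

$$\lesssim(1+\phi(u)/K)^{2-\alpha}+D^{-\gamma}.\tag{7}$$

The first term is absent in the one-band variant.

### Step 5: Choose the parameters and count the calls

*The exact variant.* Each round permanently corrects the first mismatch in raster order. The algorithm therefore stops within $N+1$ calls, at a grid with $x_u=\mathsf S_u(P_u(\cdot\mid x_{<u}))$ for all $u$. This grid has law $P$.

A replacement in round $n$ has a chain of $n$ steps. At most $W$ steps change row, and they descend at most $W$ rows in total. All other steps move right. Summing the column displacements gives

$$2W\ge2(n-W)-KW-\sum\omega.$$

Hence $\sum\omega\ge n$ when $n\ge(K+4)W$. Every loss is at most $D=2W$.

Apply Lemmas 1 and 2 with $h=W$ and $z=n$. For such $n$, round $n$ has a replacement with probability $O(2^{-n/(32W)})$. The expected number of calls is therefore $O(KW)$. With (6), this proves the theorem for $\varepsilon=0$.

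*Positive bias.* It suffices to obtain bias $O(\varepsilon)$, because rescaling $\varepsilon$ by a constant changes the claimed bound by a constant.

Take $D=\lceil\varepsilon^{-1/\gamma}\rceil$. Let $\ell_\varepsilon=\varepsilon^{-1/\min(1,\alpha-2)}$, multiplied by $\log(e/\varepsilon)$ when $\alpha=3$. Set

$$\ell=\big\lceil\max\{\ell_\varepsilon,\ DK^{1/(\alpha-2)}\}\big\rceil.$$

Then (1) holds. Also $\ell\asymp\ell_\varepsilon$: by (6), the second entry is $O(\varepsilon^{-1/(\alpha-2)})$ for $\alpha<4$ and $O(1/\varepsilon)$ otherwise.

- If $W\le D$, use the exact variant, with the cost just proved.
- If $D<W\le\ell$, use the one-band variant. It makes $O(KW)$ calls and has bias $O(\varepsilon)$ by (7).
- If $W>\ell$, use all bands. This makes $O(K\ell)$ calls. Averaging (7) over $\xi$ gives bias $\lesssim\ell^{-1}\sum_{j\le\ell}j^{2-\alpha}+\varepsilon\lesssim\varepsilon$.

Substituting (6) gives the stated number of calls in each case. ∎

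## Appendix C: Proof of Theorem 2

There are four steps:

- Construct the targets and drafts.
- Reduce the bound to a statement about paths in a random graph.
- Find paths along rows and columns.
- Find longer paths when $\alpha<3$.

### Step 1: Construct the family

Let $q=60N^2B^2$. A token is either a placeholder $\bot$, which neither model produces, or a triple $(f,\pi,h)$. The triple consists of a flag $f\in\{0,1\}$, a pointer $\pi$ that is a position or is empty, and a label $h\in[q]$.

Let $c_\alpha=(2\sum_{w\in\mathbb Z^2\setminus\{0\}}|w|^{-\alpha})^{-1}$. At position $u$, the target draws $f\sim\mathrm{Bernoulli}(\delta)$. Independently, it points to each $v<u$ with probability $c_\alpha|u-v|^{-\alpha}$, and otherwise leaves the pointer empty.

The *parents* of $u$ are its left neighbor, its upper neighbor and $\pi$, when these exist. The label is

$$h=F_f(u,\pi,\text{tokens at the parents of }u).\tag{8}$$

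The draft follows the same rule with $f=0$. The family consists of all pairs of tables $F_0,F_1$ with values in $[q]$.

Changing a nonadjacent token $v$ affects only the outcomes with $\pi=v$. This gives Assumption 1 with $\Lambda=1$. The draft is at TV distance $\delta$ from the target at every prefix.

We draw the tables uniformly at random and bound the average number of calls.

### Step 2: Reduce to paths

Call an output token *consistent* if it is in the support of the target at the output prefix, so that it satisfies (8). The *weight* of a path is the sum of its flags.

Sample the table entries only when they are needed. A prefix evaluation reveals at most $2N$ entries, and a draft evaluation reveals only entries of $F_0$. After the decoder stops, reveal the entries needed to check its output.

Say that a *guess* occurs if a newly revealed value equals a label already submitted in a prefix or in the output. Prefixes in the current batch count as already submitted. At most $3NB$ entries are revealed and at most $2NB$ labels are submitted. A guess therefore has probability at most $6N^2B^2/q=0.1$.

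Suppose no guess occurs. The entry of every consistent output token was then revealed before the decoder stopped.

If $v$ is a parent of $u$ and both are consistent, the query that first revealed the entry of $u$ contained the label of $v$. So the entry of $v$ was revealed before that query was submitted. If $u$ has flag $1$, that query belongs to a target call. Hence:

$$\text{number of calls}\ \ge\ \text{weight of any parent-to-child path of consistent tokens}.\tag{9}$$

Next, fix the tables and let $X$ be the output. In raster order, use fresh randomness and maximal coupling to draw $Y_u\sim P_u(\cdot\mid X_{<u})$ jointly with $X_u$. The law of the flag and pointer does not depend on the prefix. The flags and pointers of $Y$ are therefore independent, with the laws of Step 1.

They define a weighted random graph $G$ with an edge from each parent to its child. The set $Z=\{u:X_u\ne Y_u\}$ satisfies $\mathbb E|Z|\le\varepsilon N$. Every path of $G$ that avoids $Z$ is a path as in (9).

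**Lemma 4.** *Let $W\ge W_0$ and $0\le\varepsilon\le\varepsilon_0$. Let $Z$ be any random set, arbitrarily dependent on $G$, with $\mathbb E|Z|\le\varepsilon N$. With probability at least $0.8$, the graph $G$ has a path that avoids $Z$ and has weight $\gtrsim R_\alpha(W,\varepsilon)$.*

By this lemma and (9), the decoder makes $\gtrsim R_\alpha(W,\varepsilon)$ calls with probability at least $0.7$. Averaging over the tables proves Theorem 2. It remains to prove the lemma.

### Step 3: Find paths along rows and columns

We use one averaging fact repeatedly. If disjoint sets of size $s$ cover a fraction $\lambda$ of the grid, a uniformly chosen one meets $Z$ with probability at most $\varepsilon s/\lambda$.

*The case $\alpha\ge4$.* Cover at least half the grid by disjoint horizontal runs of length $n=\lfloor\min\{W,1/(20\varepsilon)\}\rfloor$. A random run meets $Z$ with probability at most $0.1$. For large $n$, its weight is at least $\delta n/2$ with probability at least $0.9$. This proves the lemma in this case.

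*Cells for $\alpha<4$.* Choose a large constant $\Gamma$ and then a small constant $\eta\le10^{-4}$. Set

$$m=\lfloor\eta\min\{W,\varepsilon^{-2/\alpha}\}\rfloor,\qquad g=\lceil\Gamma m^{\alpha/2-1}\rceil,\qquad A=mg.$$

By the choice of $W_0$ and $\varepsilon_0$, we may assume that $m$ is as large as needed. Then

$$g\le m,\qquad \Gamma m^{\alpha/2}\le A\le2\Gamma m^{\alpha/2},\qquad m/g\asymp m^{2-\alpha/2}.$$

A *cell* has $2g$ rows and four vertical strips of width $m$. Its *entry* is the top half of the first strip. Its *exit* is the bottom half of the fourth.

A cell is *clean* if it avoids $Z$ and the part of its $g$-th row in the third strip has weight at least $\delta m/2$. In a clean cell, every entry position reaches every exit position by a path through that part of the row: move down, then right, then down.

In any tiling by cells that covers at least a quarter of the grid, the averaging fact and Chebyshev's inequality show that a random cell is unclean with probability at most

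$$32A\varepsilon+\frac4{\delta m}\le64\Gamma\eta^{\alpha/2}+\frac4{\delta m}\le10^{-4}.\tag{10}$$

A cell is *linked* to a lower cell if some entry position of the lower cell points into its exit. Suppose a set of cells $U$ lies above a set $U'$, with all their positions within distance $L$. Independence of the pointers gives

$$\Pr[\text{no link from }U\text{ to }U']\le\exp(-c_\alpha|U||U'|A^2L^{-\alpha}).\tag{11}$$

*A column with detours.* Put $n=\lfloor\min\{W,1/\varepsilon\}/(4000g)\rfloor\ge1$. Tile at least a quarter of the grid with vertical stacks of $n$ pairs of cells. Choose a random stack and a random column in its second strip. That column meets $Z$ with probability at most $16\varepsilon\cdot4gn\le0.016$.

By (10) and (11), for large $\Gamma$ a random pair is clean and linked except with probability $0.02$. By Markov's inequality, at least half the pairs in the stack are clean and linked except with probability $0.04$.

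Walk down the column. At each such pair, turn right along row $g$ of the upper cell and go to the source of the link. Follow the link into the lower cell, then return to the column along that cell's row $g$. Each detour collects weight at least $\delta m/2$, so the total is

$$\gtrsim nm\gtrsim\min\{W,1/\varepsilon\}\,m^{2-\alpha/2}.$$

This proves the lemma when $\alpha\ge3$ or $W\le1/\varepsilon$.

### Step 4: Find longer paths when $\alpha<3$ and $W>1/\varepsilon$

Now $m\asymp\varepsilon^{-2/\alpha}$ and $A\asymp1/\varepsilon$. Put

$$H=\min\{W/16,\ (A/\Gamma^2)^{1/(\alpha-2)}\}\asymp\min\{W,\varepsilon^{-1/(\alpha-2)}\}.$$

For small $\varepsilon_0$ we have $H\ge32m$. Let $J\ge5$ be the largest integer with $2^Jg\le H$.

For $0\le k\le J$, put $L_k=\max\{m,2^kg\}$, and let $w_k$ be the least dyadic number that is at least $L_k/m$. A *$k$-block* is an aligned rectangle $2^k$ cells high and $w_k$ cells wide. It has $n_k=2^kw_k$ cells. Any two blocks are nested or disjoint. We tile at least a quarter of the grid with $J$-blocks.

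At every level,

$$n_kA^2L_k^{-\alpha}\ge A\,2^kg\,L_k^{1-\alpha}\ge\Gamma^2.\tag{12}$$

If $2^kg\le m$, the middle expression is at least $A^2m^{-\alpha}$. Otherwise it equals $AL_k^{2-\alpha}\ge AH^{2-\alpha}$.

Consider a cell $C$ in the middle half of the rows of its $J$-block. For $k\le J-3$, let $U_k^+(C)$ consist of the cells that lie $2^k,\dots,2^{k+1}-1$ cell-rows below $C$, in the columns of its $k$-block. Define $U_k^-(C)$ in the same way above $C$. Both sets have $n_k$ cells and stay inside the $J$-block.

Call an upper and a lower set of cells *well linked* if every subset containing at least a quarter of the first has a link to every subset containing at least a quarter of the second. Call $C$ *good* if the following hold wherever the sets are defined:

1. $C$ is clean, and at most a quarter of each $U_k^\pm(C)$ is unclean.
2. Consecutive sets in the sequence $\dots,U_1^-(C),U_0^-(C),\{C\},U_0^+(C),U_1^+(C),\dots$ are well linked.
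3. $U_k^+(C)$ and $U_k^-(C')$ are well linked for every middle cell $C'$ of the same $J$-block that lies directly below $C$, at a distance in $[2^{k+2},2^{k+3})$ cell-rows.

*Most middle cells are good.* Conditions 2 and 3 involve at most $2^{k+2}+4$ pairs of sets at level $k$. The sets have between $n_k$ and $4n_k$ cells and lie within distance $16L_k$. By (11), (12) and a union bound over subsets, each pair fails with probability at most

$$2^{8n_k}\exp(-c_\alpha16^{-\alpha-1}\Gamma^2n_k)\le e^{-\Gamma2^k}$$

for large $\Gamma$. The total failure probability is then at most $0.01$.

Suppose next that more than a quarter of some $U_k^\pm(C)$ is unclean. This set meets at most two $k$-blocks, so more than an eighth of one of them is unclean. The cell $C$ lies in the concentric fivefold vertical enlargement of that block.

The maximal blocks with more than an eighth unclean are disjoint, and their enlargements contain those of their sub-blocks. So the number of cells failing condition 1 is at most $41$ times the number of unclean cells. By (10), a random middle cell is good except with probability $0.02$.

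*Good cells are connected.* A good cell $C$ reaches at least half of each $U_k^+(C)$ through links between clean cells. Indeed, at each level fewer than a quarter of the cells lack a link from those already reached, and at most a quarter are unclean. In the same way, at least half of $U_k^-(C)$ reaches $C$.

By condition 3, a good cell therefore reaches every good cell in its $J$-block that lies directly below it at distance at least four.

Choose a random column of cells in a random $J$-block. With probability at least $0.96$, at least half of its $2^{J-1}$ middle cells are good. Joining every fourth good cell gives a path through at least $2^{J-4}$ clean cells. Its weight is

$$\gtrsim2^Jm\asymp Hm/g\asymp R_\alpha(W,\varepsilon).$$

This proves Lemma 4 and Theorem 2. ∎

## Appendix D: Proof of Proposition 1

**(a)** Every token in the support of $Q$ has flag $0$. The number of output tokens with flag $1$ is therefore at most the number of rounds. The target gives flag $1$ probability $\delta$ at every prefix. Bias at most $\varepsilon$ thus forces at least $(\delta-\varepsilon)N$ such tokens in expectation.

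**(b)** Given the schedule, let $e(u)$ be the probability, over the pointer, that some parent of $u$ is not scheduled strictly before $u$. In that event, the label of $u$ is computed from an argument containing $\bot$.

The final prefix contains no $\bot$ and is independent of the table entries at position $u$. So in that event the token is inconsistent with probability $1-1/q\ge1/2$. Inconsistent tokens have target probability zero. It follows that, with probability at least $1/2$, the schedule has $N^{-1}\sum_ue(u)\le4\varepsilon$. Fix such a schedule.

For a small constant $\eta$, put $n=\lfloor\eta/\varepsilon\rfloor$ and $k=\lfloor\eta\varepsilon^{-1/(\alpha-1)}\rfloor$. A fraction at most $4\varepsilon$ of positions have $e(u)=1$. A fraction $O(\eta^{\alpha-1})$ have $e(u)\ge c_\alpha k(2k)^{-\alpha}$.

By averaging, the left half of the grid contains a vertical run of $n$ positions with $e<1$ throughout, in which at least half the consecutive pairs $(u',u)$ satisfy both of the following:

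- $e(u)<c_\alpha k(2k)^{-\alpha}$;
- the $2k$ positions to the right of the upper position $u'$ all have $e<1$.

For such a pair, the first condition implies that some position $v$, between $k+1$ and $2k$ columns to the right of $u'$, is scheduled before $u$. By the second, the rounds strictly increase along the row from $u'$ to $v$. They also strictly increase down the vertical run. The schedule therefore uses $\gtrsim nk\asymp\varepsilon^{-\alpha/(\alpha-1)}$ distinct rounds.

**(c)** For each pair of tables, couple the output $X$ with $Y\sim P$ so that $X=Y$ with probability at least $1/2$. Apply Lemma 4 to the graph of $Y$, with $Z=\varnothing$ and $\varepsilon=0$. With probability at least $0.2$, the path exists, $X=Y$, and no guess occurs. Inequality (9) then gives the claim. ∎
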